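# Optimal $SU(d)$-covariant erasure codes in high dimension and the limits of random symmetric unitaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kong and Liu showed that random symmetric unitaries generate $SU(d)$-covariant codes whose error against one erasure has the best possible order in the length $n$ when $d$ is fixed. We determine how far this optimality extends as the dimension and the number of erasures grow. We consider one logical qudit encoded in $n$ qudits of the same dimension $d$, of which $t$ uniformly random ones are erased at known locations. Every covariant encoding channel has infidelity $\Omega\big(td^2/(n(n+d^2))\big)$. Random symmetric unitaries match this order for large $n\equiv1\pmod d$ with $n>2d$ and $t/n$ bounded below $1/2$. When $n/d^2\to c\in(0,\infty)$ and $t/n\to p\in(0,1/2)$, we find the exact limiting fidelity of the best covariant channel, and of the best encoder that applies a symmetric unitary to the input and a symmetric ancilla. The two limits agree for all $c$ if and only if $p\le1/9$. For $p>1/9$ and $c$ below a threshold, the optimum is attained by encoders with mixed output, which strictly outperform every isometric covariant code.

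## I. Introduction

A quantum code is $SU(d)$-covariant if every logical gate can be applied transversally through a representation of $SU(d)$. By the Eastin–Knill theorem [1], a finite-dimensional code with this property cannot correct erasures exactly, and several lower bounds on its error are known [2–6].

Kong and Liu [7] studied the case in which each physical qudit is a copy of the logical one. Their encoder appends a symmetric ancilla and applies a Haar-random symmetric unitary. For fixed $d$ and one erasure, they obtain purified-distance error $\sqrt{d^2-1}/(2n)$ to leading order. The lower bounds they compare with are $1/(dn)$ for the Choi error and $1/(2n)$ for the worst-case error. This leaves a gap that grows with $d$, which matters because $d=2^k$ for universal computation on $k$ qubits. They also leave multiple erasures open.

Li et al. [8] extended the construction to several logical qudits. The closest later work is by Elovenkova, Hu and Yelin [9], who achieve error $O(\sqrt{t(d^2-1)}/n)$ for fixed $d$ and $t$ and make no optimality claim for $t>1$. Alexander [10] characterizes the error of a given covariant encoder by a conditional min-entropy. Sharp results exist for two related problems: extensive erasure of $U(1)$-covariant codes [11] and purification of noisy unitary channels [12]. To our knowledge, the optimal error for growing $d$ has not been determined.

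We first find its order, with constants independent of $d$ (Theorem 1). The order changes at $n\asymp d^2$. In that regime, with a fraction $p<1/2$ of the qudits erased, we compute the optimum exactly (Theorem 2). Random symmetric unitaries with a singlet ancilla are always asymptotically best among encoders of their kind, a class that contains all covariant isometries. However, they are not always best among covariant channels. We locate the boundary, and show that beyond it the optimum is reached by changing the ancilla and adding one projection (Theorem 3). We also show that the error estimate of Ref. [7] fails for some of the mixed ancillas allowed there (Proposition 4).

The proof reduces the fidelity of any covariant code to a trace norm involving a Gram matrix. Up to a shift and rescaling, this is Biane's matrix of transpositions [13]. Its spectrum also governs port-based teleportation [14]. We show that it becomes free from the erasure pattern, and then solve the resulting optimization problem by explicit dual bounds. Related freeness results are known for balanced Young diagrams [13] and for random subsets of frames [15,16]. Here we must allow arbitrary diagrams and decoders adapted to the erasure pattern. Our optimization uses a variational formula of the kind studied in Ref. [17].

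Section II fixes notation. Section III gives the reduction and the codes, and Section IV proves the main results. Section V lists open questions. Technical lemmas are proved in the appendices.

## II. Preliminaries

### A. Covariant codes and erasure error

A channel $\mathcal E$ from $\mathbb C^d$ to $S=(\mathbb C^d)^{\otimes n}$ is *covariant* if $\mathcal E(U\rho U^\dagger)=U^{\otimes n}\mathcal E(\rho)U^{\dagger\otimes n}$ for all $U\in SU(d)$, or equivalently for all $U\in U(d)$. It is of *unitary type* if
$$\mathcal E(\rho)=V(\rho\otimes\sigma)V^\dagger,$$
where the $n$-qudit unitary $V$ and the $(n-1)$-qudit state $\sigma$ commute with the collective group actions.

Write $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$, and let $\operatorname{pd}=\sqrt{1-F^2}$ be the purified distance. Let $\phi$ be the maximally entangled state of the input and a reference qudit $R$. For an erased set $E$ with complement $B$, define
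$$F_E=\max_{\mathcal D}F\big(\phi,(\mathrm{id}\otimes\mathcal D\circ\operatorname{Tr}_E\circ\,\mathcal E)(\phi)\big).$$
The fidelity and error of the code are given by $F(\mathcal E)^2=\mathbb E_{|E|=t}F_E^2$ and $\epsilon=\sqrt{1-F(\mathcal E)^2}$. We write $F_{\rm cov}$ and $F_{\rm uni}$ for the largest fidelities among covariant and unitary-type encoders.

This Choi error equals the worst-case error. Indeed, twirling an optimal decoder makes the logical channel depolarizing with a nonnegative parameter, and $\phi$ is then a worst input.

Let $\psi$ purify the Choi state of $\mathcal E$ using a system $M$. The complementary channel formula [18] states that
$$F_E=\max_\zeta F\big(\operatorname{Tr}_B\psi,\ I^R/d\otimes\zeta^{ME}\big).\tag{1}$$
If the first argument is $U(d)$-invariant, concavity allows us to take $\zeta$ invariant.

### B. Schur–Weyl duality and extremal codes

Let $\mathcal L_\lambda$ and $\mathcal R_\lambda$ be the irreducible representations of $U(d)$ and of the symmetric group, with dimensions $l_\lambda$ and $r_\lambda$. Write $\lambda\lhd\mu$ if $\mu=\lambda+e_i$ for some $i$. The reference carries the conjugate representation, so Schur–Weyl duality and Pieri's rule give
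$$R\otimes S=\bigoplus_\lambda\mathcal L_\lambda\otimes H_\lambda,\qquad H_\lambda=\bigoplus_{\mu:\ \lambda\lhd\mu}\mathcal R_\mu .$$
Here $\mu$ runs over partitions of $n$ with at most $d$ rows. The weight $\lambda$ is either a partition of $n-1$ or has $\lambda_d=-1$.

The Choi states of covariant channels are exactly the invariant states on $RS$. They are mixtures of states $I/l_\lambda\otimes|\psi\rangle\langle\psi|$ with $\psi\in H_\lambda$, which we call *extremal codes*. Since $F(\mathcal E)^2$ is convex, it suffices to prove upper bounds on the fidelity for these codes. We take $M=\overline{\mathcal L}_\lambda$ and identify $H=H_\lambda$ with the space of invariant vectors of $MRS$. Then $\psi$ itself is the purification.

Weyl's dimension formula gives
$$l_{\gamma+e_d}\le l_\gamma\tag{2}$$
whenever both weights are dominant. If $\lambda_d=-1$, the marginal of $\psi$ on $RM$ has rank $l_{\lambda+e_d}$. Tracing out $E$ in (1) then gives $F_E^2\le l_{\lambda+e_d}/(dl_\lambda)\le1/d$. Such codes satisfy all our converse bounds, so from now on $\lambda$ is a partition.

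## III. Covariant codes and their Gram matrices

### A. Reduction to a trace norm

Let $K_j\cong\mathcal R_\lambda$ be the space of invariant vectors of $M$ and the qudits other than $j$. Put $K=\bigoplus_{j=1}^nK_j$, with block projections $P_j$ and normalized trace $\tau$. Write $P_B=\sum_{j\in B}P_j$. Define $J:K\to H$ by $Jv=|\phi\rangle^{Rj}\otimes v$ for $v\in K_j$. The teleportation identity gives
$$A:=J^\dagger J=I+\Gamma/d,$$
where $\Gamma_{jj}=0$ and $\Gamma_{ij}:K_j\to K_i$ is the transposition $(ij)$. In particular,
$$\tau(A)=1,\qquad\tau(A^2)=1+(n-1)/d^2.\tag{3}$$

As a representation of $S_n$, the space $K$ is induced from $\mathcal R_\lambda$. It therefore contains each $\mathcal R_\mu$ with $\lambda\lhd\mu$ once, with no restriction on the number of rows. On $K_j$, the operator $\Gamma$ is the sum of all transpositions minus the sum of those fixing $j$. Hence it acts on $\mathcal R_\mu$ as the content (column minus row) of the added box.

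It follows that $A$ vanishes exactly on the component with $d+1$ rows, if there is one, and that $J$ is onto. We use polar decomposition to identify $H$ with the range of $A$, and $J$ with $A^{1/2}$. States on $H$ are written as densities with respect to $\tau$. By Schur's lemma, every function $X$ of $A$ has diagonal blocks $X_{jj}=\tau(X)I$.

Let $w$ be the average of the state $\psi$ over all permutations of the qudits. Distinct addable boxes have distinct contents, so $w$ is a function of $A$, with $\tau(w)=1$.

A unitary-type encoder is a mixture of extremal codes with $\psi=VJv$ and $v\in K_1$. Since $V$ preserves each $\mathcal R_\mu$, these codes have
$$w=A.\tag{4}$$
Every covariant isometry is of unitary type. Its Choi state is pure, so $\lambda$ is a rectangle with $d$ rows. Then $H$ is irreducible, and each of its unit vectors has the form $VJv$.

Define
$$G(w,B)=\max_\zeta F(\operatorname{Tr}_Bw,\ I/d\otimes\zeta).$$
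It depends on $B$ only through $|B|$, and is nondecreasing in $|B|$.

**Lemma 1.** *An extremal code has $F(\mathcal E)\le G(w,B)$ for $|B|=n-t$. For every nonempty $B$,*
$$\frac{\tau|(wA)^{1/2}P_B|}{\sqrt{\tau(P_B)}}\le G(w,B)\le\max_Z\tau|(wA)^{1/2}Z^{1/2}|+d^{-1/2},\tag{5}$$
*where $Z\ge0$ is block diagonal, supported on $B$, and satisfies $\tau(Z)\le1$.*

*Proof.* The function $\rho\mapsto\max_\zeta F(\rho,I/d\otimes\zeta)^2$ is concave. To see this, apply
$$F\Big(\sum_ip_i\rho_i,\sum_ip_i'\sigma_i\Big)\ge\sum_i\sqrt{p_ip_i'}\,F(\rho_i,\sigma_i)$$
with $p_i'\propto p_iF(\rho_i,\sigma_i)^2$. Averaging over permutations proves the first claim.

Schur–Weyl duality on $B$ gives $H=\bigoplus_\beta N_\beta\otimes\mathcal R_\beta$, where $\beta$ is a partition of $|B|$ and $N_\beta$ is the multiplicity space of $\overline{\mathcal L}_\beta$ in $RME$. For a state $\rho$ on $H$,
$$\operatorname{Tr}_B\rho=\bigoplus_\beta I/l_\beta\otimes\operatorname{Tr}_{\mathcal R_\beta}\rho_{\beta\beta}.\tag{6}$$
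Thus $\operatorname{Tr}_B$ preserves the fidelity between states that are invariant under permutations of $B$. For $Z=P_B/\tau(P_B)$, the state $A^{1/2}ZA^{1/2}$ has this invariance, and its marginal has the form $I/d\otimes\zeta$. This proves the lower bound.

For the upper bound, split an invariant $\zeta$ as $\zeta_1+\zeta_2$, supported on the representations $\overline{\mathcal L}_\gamma$ with $\gamma_d\ge0$ and $\gamma_d<0$ respectively. Fix $j\in B$. Each $\mathcal L_\gamma$ of the first kind occurs in the qudits $B\setminus\{j\}$, so $\zeta_1$ is the marginal of a positive operator on $K_j$. Averaging that operator over permutations of $B$ gives an admissible $Z$ with
$$\operatorname{Tr}_B(A^{1/2}ZA^{1/2})=I/d\otimes\zeta_1.$$
For $\gamma$ of the second kind, only the summand $\overline{\mathcal L}_{\gamma+e_d}$ of $R\otimes\overline{\mathcal L}_\gamma$ can occur in (6). By (2), its weight is at most $1/d$. Subadditivity of fidelity in its second argument completes the proof. ∎

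### B. Random codes from rectangular diagrams

**Definition.** Let $h\le d$ and $n=hm+1$. Take $\lambda=(m^h)$ and $\mu=\lambda+e_1$, and let $\rho_\lambda=I/l_\lambda\otimes|v\rangle\langle v|$ for a unit vector $v\in\mathcal R_\lambda$. The *$h$-row random code* is
$$\mathcal E(\rho)\propto V\,\Pi_\mu(\rho\otimes\rho_\lambda)\Pi_\mu V^\dagger,$$
where $\Pi_\mu$ projects onto $\mathcal L_\mu\otimes\mathcal R_\mu$ and $V$ is a Haar-random symmetric unitary. For other lengths, take $m=\lfloor(n-1)/h\rfloor$ and append maximally mixed qudits.

By Schur's lemma the normalization does not depend on $\rho$, so this is a covariant channel. For $h=d$ the projection has no effect, and we recover the code of Ref. [7] with a singlet ancilla. For $h<d$ the encoder is not isometric.

When $n=hm+1$, this is an extremal code with $\psi$ uniform in $\mathcal R_\mu$. The eigenvalues of $\Gamma$ are $m$ and $-h$. Let $Q=(\Gamma+h)/(m+h)$ be the projection onto $\mathcal R_\mu$. Then
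$$\tau(Q)=\frac h{h+m},\qquad w=\frac Q{\tau(Q)},\qquad AQ=\Big(1+\frac md\Big)Q.\tag{7}$$

**Lemma 2** (Appendix A). *Fix $\delta>0$, and let $n=hm+1$ with $h,m\ge2$. With probability $1-e^{-\Omega(n)}$, the $h$-row random code satisfies $\operatorname{pd}(\operatorname{Tr}_B\psi,\operatorname{Tr}_Bw)\le e^{-\Omega(n)}$ for all $E$ with $|E|\le(1/2-\delta)n$. The constants depend only on $\delta$.*

## IV. Performance of optimal covariant codes

### A. Error in arbitrary dimension

**Theorem 1.** *Let $d\ge2$ and $1\le t<n$, and put*
$$\Delta^2=\frac{t(d^2-1)}{n(n+d^2-1)}.$$

*(i) Every covariant encoder has $\epsilon\ge\Delta/11$.*

*(ii) Fix $\delta>0$. If $n=dm+1$ with $m\ge2$ and $t\le(1/2-\delta)n$, the $d$-row random code has $\epsilon\le\sqrt2\,\Delta+e^{-\Omega(n)}$ with probability $1-e^{-\Omega(n)}$. The constants depend only on $\delta$.*

*Proof.* Put $p=t/n$, $b=1-p$, $N=n+d^2-1$ and $\kappa=d-1/d$.

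(i) Consider an extremal code and fix $E$. By Lemma 1, some invariant $\zeta$ satisfies $\operatorname{pd}(\operatorname{Tr}_Bw,I/d\otimes\zeta)\le\epsilon$. Both $I/d\otimes\zeta$ and the state $A$ are maximally mixed on $RM$. Applying (6) with all qudits traced out therefore gives $\operatorname{pd}(w,A)\le\epsilon$. Set $\rho=\operatorname{Tr}_BA$ and $\sigma=I/d\otimes\rho^{ME}$. Then $\rho$ and $\sigma$ are each within $2\epsilon$ of $I/d\otimes\zeta$, so $\operatorname{pd}(\rho,\sigma)\le4\epsilon$.

We distinguish these states by an observable. Let $T_a$ be an orthonormal basis of the traceless Hermitian matrices, so that $\sum_aT_a^2=\kappa I$ and $\sum_a\bar T_a\otimes T_a=d\phi-I/d$. Let $T_a^E$ and $T_a^M$ be the generators on $E$ and $M$, and define
$$Y_a=T_a^E+pT_a^M,\qquad Y=\sum_a\bar T_a^R\otimes Y_a.$$
Put $\eta_j=1_{j\in E}-p$. Every $\psi\in H$ satisfies $(T_a^S+T_a^M)\psi=\bar T_a^R\psi$. Hence
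$$Y_a\psi=\Big(\sum_j\eta_jT_a^j+p\bar T_a^R\Big)\psi,\qquad Y\psi=\Big(d\sum_j\eta_j\phi^{Rj}+p\kappa\Big)\psi.$$

Expectations in the permutation-invariant state $A$ may be averaged over $E$. We have $\mathbb E\eta_j=0$, and for Hermitian $O_j$,
$$\mathbb E\Big(\sum_j\eta_jO_j\Big)^2=\frac{pb}{n-1}\Big[n\sum_jO_j^2-\Big(\sum_jO_j\Big)^2\Big]\le p\sum_jO_j^2.$$
On $H$ we have $\sum_j\phi^{Rj}=JJ^\dagger=A$. So in $\rho$, the observable $Y$ has mean $p\kappa$ and variance at most $pd^2\tau(A^2)=pN$. In $\sigma$ it has mean zero and variance
$$\frac1d\sum_a\langle Y_a^2\rangle_\rho\le\frac{pn\kappa+p^2\kappa}d\le pN.$$

Fleming's inequality [19] states that
$$|\langle Y\rangle_\rho-\langle Y\rangle_\sigma|\,F(\rho,\sigma)\le\operatorname{pd}(\rho,\sigma)\Big(\sqrt{\operatorname{Var}_\rho Y}+\sqrt{\operatorname{Var}_\sigma Y}\Big).$$
It follows by evaluating $\langle u|Y|v\rangle$ in two ways, for purifications $u,v$ with overlap $F$. It gives $\operatorname{pd}/F\ge x$, where $x=\frac12\Delta\sqrt{1-d^{-2}}$ lies in $[\sqrt3\Delta/4,1/2]$. Thus $4\epsilon\ge x/\sqrt{1+x^2}\ge\sqrt{3/20}\,\Delta$, which proves (i).

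(ii) Here $q:=\tau(Q)=d^2/N$ and $w=A=Q/q$. With respect to the trace $\tau/q$ on the range of $Q$, the operator $T=QP_BQ/b$ has mean $1$ and second moment
$$\frac qb\Big(1+\frac{n-t-1}{d^2}\Big)=1+\frac{\Delta^2}b.$$
By (5), $G$ is at least the mean of $\sqrt T$. Since $\sqrt x\ge(3x-x^2)/2$ for $x\ge0$, we get $1-G^2\le\Delta^2/b\le2\Delta^2$. Now apply Lemma 2. ∎

### B. Exact fidelity for $n\asymp d^2$

For the rest of the paper, except in Proposition 4, fix $p\in(0,1/2)$ and put $b=1-p$. Define
$$f(q)=\frac4\pi\int_0^1\sqrt{\frac{(1-x^2)(1-qx^2/b)_+}{1-qx^2}}\,dx,\qquad0<q\le1.$$

**Theorem 2.** *Let $n,d\to\infty$ with $t/n\to p$ and $n/d^2\to c\in(0,\infty)$. Put $q_0=1/(1+c)$. Then*
$$F_{\rm uni}^2\to f(q_0)^2,\qquad F_{\rm cov}^2\to\max_{0<q\le q_0}\Phi(q),$$
*where*
$$\Phi(q)=\Big(q+\sqrt{cq(1-q)}\Big)f(q)^2.$$
*With probability tending to one, the first limit is attained by the $d$-row random code, and the second by an $h$-row random code with $h^2/n\to q/(1-q)$ for a maximizing $q$. If instead $n/d^2\to0$, both limits equal $1-p$.*

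Storing the input in a single qudit already gives squared fidelity at least $1-p$. So order $d^2$ qudits are necessary for any asymptotic gain from coding.

The proof uses three lemmas. The first passes to a limit in which the erasure pattern is free from the code. Recall that two subalgebras are *free* if every alternating product of trace-zero elements has trace zero.

**Lemma 3** (Appendix B). *Take any sequence of extremal codes in the limit of Theorem 2, allowing $c=0$, and any $\eta>0$. There is a tracial von Neumann algebra containing commuting bounded elements $a,\tilde w\ge0$, jointly free from a projection $P$ of trace $b$, such that*
$$\limsup F(\mathcal E)\le b^{-1/2}\tau|(\tilde wa)^{1/2}P|+\eta,\qquad\tau(\tilde w)\le1.$$
*Every polynomial $u(x)=u_0+u_1x+u_2x^2$ that is nondecreasing on $[1,\infty)$ satisfies*
$$\tau(u(a))\le u_0+u_1+u_2(1+c).\tag{8}$$
*If the codes satisfy $w=A$, then $\tilde w\le a$.*

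The second lemma bounds this trace norm by the trace of a scalar function. For $0<q\le1$, set
$$\omega_q(s)=\frac1\pi\sqrt{\frac{(b-qs)_+}{s(1-s)(1-qs)}},\qquad\Psi_q(x)=\int_0^1\frac{x\,\omega_q(s)}{1-s+sx}\,ds.\tag{9}$$
Let $g(q)=\tau|QP|$, where $Q$ and $P$ are free projections of traces $q$ and $b$.

**Lemma 4** (Appendix C). *For $0<q<1$ and every bounded $C\ge0$ free from $P$,*
$$\tau|CP|\le g(q)+\tau(\Psi_q(C^2))-q\Psi_q(1).\tag{10}$$
*Moreover, $g(q)=2q\Psi_q'(1)=q\sqrt b\,f(q)$ and $g'(q)=\Psi_q(1)$.*

The third lemma supplies the dual bounds. Let $\bar s$ be the mean of the probability density proportional to $\omega_q$, and put $\theta(q)=1-2\bar s$. Thus $2\Psi_q'(1)=(1+\theta)\Psi_q(1)$.

**Lemma 5** (Appendix D). *The function $\theta$ is positive, continuous and strictly increasing, with $\theta(b)<2/7$ and $\theta(1)=\sqrt p$. For $x,y\ge0$,*
$$\frac{\Psi_q(xy)}{\Psi_q(1)}\le\frac{1+\theta}2x+\begin{cases}\dfrac{1-3\theta}2y+\theta y^2,&\theta\le1/3,\\[2mm]\dfrac{1-\theta}2\Big(\dfrac{y-y_*}{1-y_*}\Big)^2,&\theta>1/3,\end{cases}\tag{11}$$
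*where $y_*=(3\theta-1)/(1+\theta)$. In both cases,*
$$\Psi_q(y^2)\le\Psi_q(1)\big[(1-\theta)y+\theta y^2\big].\tag{12}$$

*Proof of Theorem 2.* For $0<q\le q_0$, put
$$a_+=1+\sqrt{c(1-q)/q},\qquad a_-=1-\sqrt{cq/(1-q)}.$$
The law with masses $q,1-q$ at $a_+,a_-$ has mean $1$ and second moment $1+c$. We have $a_-\ge0$, with equality only at $q_0$. Also $\Phi(q)=a_+g(q)^2/(qb)$ and $\Phi(q_0)=f(q_0)^2$.

*Achievability.* Take $h=d$ if $q=q_0$, and $h=\lfloor\sqrt{nq/(1-q)}\rfloor$ otherwise. Then $h\le d$ for large $n$. The decoder ignores the $O(\sqrt n)$ padding qudits, and at most $t$ of the others are erased. In (7), $\tau(Q)\to q$ and $1+m/d\to a_+$.

All blocks of $Q-\tau(Q)I$ have norm at most $1/(m+h)$. If the sites are kept independently with probability $b$, Lemma 7 in Appendix B shows that $Q$ and $P_B$ are asymptotically free. Hence $\mathbb E\,\tau|QP_B|\to g(q)$. The quantity $\tau|QP_B|$ depends only on $|B|$ and changes by $O(1/n)$ when one site is added. So the same limit holds for deterministic sets with $|B|/n\to b$. Lemmas 1 and 2 now give squared fidelity at least $\Phi(q)-o(1)$.

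*Converse for all covariant channels.* If $\theta(q_0)\le1/3$, choose $q=q_0$. Otherwise $q_0>b$, and $y_*(q)-a_-/a_+$ is negative at $q=b$ and positive at $q=q_0$. Choose $q\in(b,q_0)$ at which it vanishes. There $y_*>0$, so $\theta(q)>1/3$.

In either case, (11) has the form $\Psi_q(xy)\le\alpha x+u(y)$, where $\alpha\ge0$ and $\alpha+u(1)=\Psi_q(1)$. The quadratic $u$ vanishes at $a_-/a_+$ and is nondecreasing to the right of that point. Take $a,\tilde w$ from Lemma 3 and set $C^2=(q\tilde w)(a/a_+)$. Since $a_-\le1$, we may apply (8) to $u(\cdot/a_+)$ and obtain
$$\tau(\Psi_q(C^2))\le\alpha q+qu(1)+(1-q)u(a_-/a_+)=q\Psi_q(1).$$
By (10), $\tau|CP|\le g(q)$. Hence $\limsup F_{\rm cov}\le\sqrt{\Phi(q)}+\eta$ for every $\eta>0$. Together with achievability, this also shows that the chosen $q$ maximizes $\Phi$.

*Converse for unitary type.* By (4), we may assume $\tilde w\le a$. Choose $q=q_0$, so that $a_+=1/q$ and $C^2\le(qa)^2$. Since $\Psi_q$ is increasing, (12) and (8) give $\tau(\Psi_q(C^2))\le q\Psi_q(1)$. We conclude as before.

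*The case $c=0$.* Applying (8) to $(x-1)^2$ gives $a=1$. Cauchy–Schwarz and freeness give $\tau|\tilde w^{1/2}P|\le\sqrt{\tau(P)\tau(\tilde wP)}\le b$. So $\limsup F_{\rm cov}^2\le b$, which is attained by storing the input in one qudit. ∎

### C. Comparison with random symmetric unitaries

**Theorem 3.** *Consider the limit of Theorem 2, with $c\in(0,\infty)$.*

*(i) If $p\le1/9$, the $d$-row random code is asymptotically optimal among all covariant channels.*

*(ii) If $1/9<p<1/2$, the equation $\theta(1/(1+c_*))=1/3$ has a unique solution, and $0<c_*<p/(1-p)$. The $d$-row random code is asymptotically optimal for $c\ge c_*$. For $c<c_*$,*
$$\lim F_{\rm cov}>\lim F_{\rm uni}.$$
*In that range, an $h$-row random code with $h<d$ beats every covariant isometry by a fixed positive margin for large $n$.*

*Proof.* If $\theta(q_0)\le1/3$, the preceding proof shows that $q_0$ maximizes $\Phi$. By Lemma 4, $qg'/g=1/(1+\theta)$. At $q_0$ we also have $qa_+'/a_+=-1/2$. Therefore
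$$\frac{q_0\Phi'(q_0)}{\Phi(q_0)}=\frac2{1+\theta(q_0)}-\frac32.$$
This is negative when $\theta(q_0)>1/3$, so a smaller $q$ is then strictly better. Both claims follow because $\theta$ is continuous and strictly increasing, with $\theta(b)<1/3$ and $\theta(1)=\sqrt p$. ∎

For large $c$, expanding $f$ gives limiting infidelity $p/(4bc)+O(c^{-2})$. This corresponds to $td^2/(4n(n-t))$, and agrees formally with the single-erasure value in Ref. [7].

For small $c$, take $h\sim d/v$ with fixed $v\ge1$, so that $q=1/(1+v^2c)$. Using $g(1)=b$ and $g'(1^-)=1-\sqrt p$, we find
$$\Phi(q)=b\Big[1+c\Big(v-\frac{1-\sqrt p}{1+\sqrt p}\,v^2\Big)+o(c)\Big].$$
At $p=4/9$, the coefficient of $c$ is $4/5$ for the best unitary-type code, and $5/4$ for the code with $h\sim2d/5$ rows.

### D. Remarks on mixed ancillas

The $SU(d)$ theorems of Ref. [7] assert error $O(1/n)$ against one erasure for the ancilla $\rho_\lambda=I/l_\lambda\otimes|v\rangle\langle v|$, whenever $n-\lambda_1=\Omega(n)$. Their proof omits the system $M$ from (1). This is harmless when $\lambda$ is a rectangle with $d$ rows, since $M$ is then trivial. It matters for other diagrams.

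**Proposition 4.** *If $\lambda$ has fewer than $d$ rows, then for every symmetric $V$ the encoder $\rho\mapsto V(\rho\otimes\rho_\lambda)V^\dagger$ has $\epsilon^2\ge t(d-1)/(nd^2)$.*

*Proof.* The state $\rho_\lambda$ is a mixture of collective rotations of a highest-weight vector. All these vectors give the same fidelity. By convexity it suffices to treat the highest-weight vector itself, in which no qudit occupies level $d$. The unitary $V$ conserves the occupation of that level.

Measure whether $R$ is in level $d$, and whether some qudit of $E$ is. Put $p=t/n$. After averaging over permutations, the outcomes (yes, yes), (yes, no) and (no, no) have probabilities $p/d$, $(1-p)/d$ and $1-1/d$. Maximizing the fidelity with product laws of the same $R$-marginal gives
$$F^2\le\frac p{d^2}+\Big(1-\frac yd\Big)^2=1-\frac{2y(d-1)}{d^2},\qquad y=1-\sqrt{1-p}\ge\frac p2.\qquad∎$$

For example, $d=3$ and $\lambda=(m,m)$ satisfy the hypothesis of Ref. [7], but give error $\Omega(n^{-1/2})$ against one erasure.

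## V. Discussion and outlook

For one logical qudit and physical qudits in the defining representation, the dimension dependence of random symmetric codes is unavoidable up to a constant. Their exact optimality at $n\asymp d^2$ ends at the boundary in Theorem 3.

Equation (4) explains why. A symmetric unitary cannot change the weights of the sectors $\mu$, whereas a general covariant channel can. Purifying the better encoder does not produce a code on the same qudits, because the purifying system carries a nontrivial representation.

We have not determined the optimal constant when $t=o(n)$ or $n\gg d^2$, or treated other representations on the physical sites. It would also be useful to find efficient encoders and decoders for the codes with $h<d$.

## Appendix A: Decoupling for rectangular diagrams

We prove Lemma 2 by the usual second-moment argument, keeping the bounds uniform in $d$. Put $s=\min(h,m)$ and $L=\max(h,m)$. The product of the hook lengths of $\lambda$ is
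$$(L!)^s\prod_{i=0}^{s-1}\binom{L+i}i\le(L!)^s(2eL/s)^{s^2}.$$
Also $(sL)!/(L!)^s\ge s^{n-1}n^{-s}$. Hence
$$\log r_\mu\ge\log r_\lambda\ge(n-1)\log s-s\log n-s^2\log(2eL/s).$$
The last term is $O(n)$ in general, and $o(n)$ when $s\le n^{1/4}$. So $r_\mu\ge s^{n-o(n)}$, uniformly in $s\ge2$.

Let $k_\beta$ be the multiplicity of $\mathcal R_\beta$ in the restriction of $\mathcal R_\mu$ to permutations of $B$. It counts standard tableaux of shape $\mu/\beta$. After fixing the label of the box outside $\lambda$, if present, a tableau is determined by the rows of its labels, and also by their columns. Thus $k_\beta\le ns^{|E|}$.

Write $\rho_\beta=\operatorname{Tr}_{\mathcal R_\beta}\psi_{\beta\beta}$. For a uniform unit vector $\psi\in\mathcal R_\mu$,
$$\mathbb E\rho_\beta=\frac{r_\beta}{r_\mu}I,\qquad\mathbb E\operatorname{Tr}\rho_\beta^2=\frac{r_\beta k_\beta^2+r_\beta^2k_\beta}{r_\mu(r_\mu+1)}.$$
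The numbers $\pi_\beta=r_\beta k_\beta/r_\mu$ sum to one, and there are $e^{O(\sqrt n)}$ of them. By (6) and Cauchy–Schwarz,
$$\mathbb E\|\operatorname{Tr}_B\psi-\operatorname{Tr}_Bw\|_1\le\sum_\beta\frac{\sqrt{\pi_\beta}\,k_\beta}{\sqrt{r_\mu}}\le s^{-\delta n+o(n)}.$$
This norm is a $2$-Lipschitz function of $\psi$. By Lévy's lemma, it exceeds its mean by $r_\mu^{-1/4}$ with probability $\exp(-\Omega(\sqrt{r_\mu}))$. A union bound over $E$ and the inequality $\operatorname{pd}(\rho,\sigma)^2\le\|\rho-\sigma\|_1$ finish the proof. ∎

## Appendix B: Asymptotic freeness

**Lemma 6.** *If $u:\mathbb R\to\mathbb R$ is $\ell$-Lipschitz, then $\|u(A)_{ij}\|\le\ell/d$ for $i\ne j$.*

*Proof.* Let $Y=\sum_{k\ne i,j}(jk)$, acting on $K_i$, and let $\Pi_y$ be its spectral projections. Any function $X$ of $\Gamma$ commutes with permutations, so
$$(X\Gamma)_{ij}=\tau(X)(ij)+YX_{ij}.$$
Apply this to $X_y=(u(A)-u(1+y/d))/(\Gamma-y)$, defined as zero where $\Gamma=y$. We obtain $\Pi_yu(A)_{ij}=\tau(X_y)\Pi_y(ij)$. Now sum over $y$ and use $\|X_y\|\le\ell/d$. ∎

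**Lemma 7.** *Let $D_r=\sum_j\delta_{rj}P_j$ for $0\le r\le k$. Assume the random vectors $(\delta_{0j},\dots,\delta_{kj})$ are independent and identically distributed over $j$, with centered entries bounded by $1$. Let $X_1,\dots,X_k$ be deterministic contractions all of whose blocks have norm at most $\eta$. Then*
$$\|\mathbb E\,D_0X_1D_1\cdots X_kD_k\|=O_k(\eta).$$

*Proof.* By the classical moment–cumulant formula, the expectation is a linear combination, with coefficients $O_k(1)$, of the operators
$$T_\pi=\sum P_{j_0}X_1P_{j_1}\cdots X_kP_{j_k}.$$
Here $\pi$ is a partition of $\{0,\dots,k\}$ without singletons, and the sum is over indices that are constant on each class of $\pi$.

Let $v$ be the first position that has an earlier position $u$ in its class. With $\mathbf j=(j_0,\dots,j_{v-1})$, write
$$T_\pi=\sum_{\mathbf j}L_{\mathbf j}\,(P_{j_{v-1}}X_vP_{j_u})\,R_{\mathbf j}.$$
Here $L_{\mathbf j}=P_{j_0}X_1\cdots P_{j_{v-1}}$, and $R_{\mathbf j}$ is the sum of $P_{j_v}X_{v+1}\cdots P_{j_k}$ over the allowed remaining indices. Summing from the last index to the first gives $\sum L_{\mathbf j}L_{\mathbf j}^\dagger\le I$.

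We claim that also $\sum R_{\mathbf j}^\dagger R_{\mathbf j}\le I$. For each position $r$ that is not last in its class, let $\Theta_r=\sum_jz_{rj}P_j$, with independent uniform phases $z_{rj}$. Set $\Theta_r=I$ at the last positions. Let $r^-$ be the predecessor of $r$ in its class, and put $W_r=\Theta_{r^-}^\dagger\Theta_r$, omitting the first factor if there is no predecessor. Every $r<v$ has its successor at a position at least $v$. So averaging the contraction $W_vX_{v+1}\cdots X_kW_k$ over the phases with $r\ge v$ gives
$$\sum_{\mathbf j}\bar z_{0j_0}\cdots\bar z_{v-1,j_{v-1}}R_{\mathbf j}.$$
This is again a contraction, and orthogonality of the phase monomials proves the claim. Operator Cauchy–Schwarz now gives $\|T_\pi\|\le\eta$. ∎

*Proof of Lemma 3.* Pass to a subsequence attaining the limsup. Keep each site independently with probability $b_n=1-t/n+n^{-1/3}$. Then $|B|\ge n-t$ with probability $1-o(1)$. By Lemma 1 and the monotonicity of $G$,
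$$F(\mathcal E)\le\mathbb E\,\tau|(wA)^{1/2}Z_B^{1/2}|+o(1)$$
for some admissible operators $Z_B$.

*Truncation.* Fix $\Lambda>1$. Let $\Pi$ be the spectral projection on which $A>\Lambda$ or $w>\Lambda$, so that $\tau(\Pi)\le2/\Lambda$. The operator $A\Pi$ has scalar diagonal blocks. Hence, by Cauchy–Schwarz, replacing $w$ by $w'=w(I-\Pi)$ costs at most
$$\tau(A\Pi Z_B)^{1/2}\le\tau(A\Pi)^{1/2}\le\big(2\tau(A^2)/\Lambda\big)^{1/4}.$$
We can then replace $A$ by $A'=\min(A,\Lambda)$ at no cost. Deleting the spectrum of $Z_B$ above $\Lambda^4$ costs at most $\Lambda\cdot\Lambda^{-2}$. Choose $\Lambda$ so that the total cost is below $\eta$.

*The limit.* Take the tracial ultraproduct of the algebras of random matrices with traces $\mathbb E\tau$. The bounded sequences $A'$, $w'$, $P_B$ and the truncated $Z_B$ define elements $a,w_\infty,P,Z$. Equation (8) follows from (3), because $u(A')\le u(A)$.

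Call a *word* an alternating product of copies of $\xi=P-b$ and trace-zero polynomials in $a$. We represent it at finite $n$ using $P_B-b_n$ and centered polynomials in $A'$. By Lemmas 6 and 7, the expectation of any word containing $\xi$ tends to zero in norm. Hence $a$ and $P$ are free.

Let $\mathsf E$ be the trace-preserving conditional expectation onto the von Neumann algebra generated by $a$ and $P$. Since $w'$ is deterministic, $w_\infty$ is orthogonal to every word containing $\xi$. These words span the orthogonal complement of the functions of $a$ in that algebra. So $\tilde w:=\mathsf Ew_\infty$ is a function of $a$. If $w=A$, then $w'\le A'$, and therefore $\tilde w\le a$.

Next, let $Y$ be a word containing a polynomial in $a$. Write $Y=DY'D'$, where $D,D'\in\{1,\xi\}$ and $Y'$ begins and ends with such a polynomial. Let $\Sigma=\sum_j\pm P_j$, with new independent uniform signs. The block-diagonal part of $Y$ is $\mathbb E_\Sigma\Sigma Y\Sigma$, and its squared $L^2$ norm is
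$$\mathbb E\,\tau(Y^\dagger\Sigma Y\Sigma)=\mathbb E\,\tau\big(Y'^\dagger(D\Sigma D)Y'(D'\Sigma D')\big).$$
This tends to zero by Lemma 7. As $Z_B$ is block diagonal, $Z$ is orthogonal to all such words, so $\mathsf EZ$ is a function of $P$. Its support and trace then give $\mathsf EZ=zP$ with $z\le1/b$.

Finally, Alberti's formula [20] states that
$$\tau|x^{1/2}y^{1/2}|=\tfrac12\inf_{k>0}\tau(xk+yk^{-1}),$$
where $k$ is invertible. It shows that fidelity does not decrease under $\mathsf E$. Taking $x=w_\infty$ and $y=a^{1/2}Za^{1/2}$ gives
$$\tau|w_\infty^{1/2}a^{1/2}Z^{1/2}|\le b^{-1/2}\tau|(\tilde wa)^{1/2}P|.\qquad∎$$

## Appendix C: A tangent bound for free compression

We prove Lemma 4. By continuity we may assume $D=C^2\ne0$. Put
$$L_D(y)=\tau\log(1+yD),\qquad\eta_D(y)=yL_D'(y).$$
The function $\eta_D$ is strictly increasing.

Voiculescu's $S$-transform is multiplicative for free positive elements [21], and $S_P(z)=(1+z)/(b+z)$. In the present notation, this says that
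$$\eta_D(y)=k\quad\Longrightarrow\quad\eta_{PDP}\Big(y\,\frac{1-k}{b-k}\Big)=k.\tag{13}$$
By analytic continuation, (13) holds for $0<k<\min(b,\tau(\operatorname{supp}D))$. The argument on the right covers $(0,\infty)$.

For $r\ge1/b$, set $k(r)=(br-1)/(r-1)$ and $I(r)=\int_{1/b}^rk(u)\,du/u$. We claim that
$$L_{PDP}(z)=\min_{0<y\le bz}\big[L_D(y)+I(z/y)\big].\tag{14}$$
The derivative of the bracket with respect to $\log y$ is $\eta_D(y)-k(z/y)$. It is increasing, and it vanishes at the point given by (13). Consequently both sides of (14) have derivative $\eta_{PDP}(z)$ with respect to $\log z$. Both tend to zero as $z\to0$, which proves (14).

For a projection $Q$ of trace $q$, the minimizer is $y=1/v$ when $z=\chi(v)^{-2}$, where
$$\chi(v)^2=\frac{v(bv+b-q)_+}{v+1-q}.$$
The function $\chi$ increases from $0$ to $\infty$ on $v>\max(0,q/b-1)$. Using the same $y$ for $D$ gives
$$L_{PDP}(\chi^{-2})-L_{PQP}(\chi^{-2})\le L_D(1/v)-L_Q(1/v).$$

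Integrate this against $d\chi/\pi$. Since $\int_0^\infty\log(1+x/\chi^2)\,d\chi=\pi\sqrt x$, the left side becomes $\tau|CP|-g(q)$. For the right side, integration by parts and the substitution $s=1/(1+v)$ give
$$\frac1\pi\int\log(1+x/v)\,d\chi(v)=\frac1\pi\int_0^\infty\frac{x\,\chi(v)}{v(v+x)}\,dv=\Psi_q(x).\tag{15}$$
This proves (10).

Taking $C=rQ$ and differentiating at the equality point $r=1$ gives $g(q)=2q\Psi_q'(1)$. The substitution $s=x^2$ identifies this with $q\sqrt b\,f(q)$. Taking $C$ to be a projection of trace $q'$ gives $g(q')\le g(q)+(q'-q)\Psi_q(1)$. Exchanging $q$ and $q'$, and using continuity, yields $g'(q)=\Psi_q(1)$. ∎

## Appendix D: Scalar inequalities

We prove Lemma 5, writing $\Psi=\Psi_q$.

### 1. The function $\theta$

Multiplying a density by an increasing function and renormalizing increases its mean. We have
$$-\partial_s\log\frac{b-qs}{1-qs}=\frac{qp}{(b-qs)(1-qs)}.$$
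This increases with $q$, while the support of $\omega_q$ can only shrink. Hence $\theta$ increases strictly from its value $0$ at $q=0$. It is continuous by dominated convergence.

At $q=b$ the density is proportional to $s^{-1/2}(1-bs)^{-1/2}$. Its mean is at least the mean for $b=1/2$, which equals $1-2/\pi$. Thus $\theta(b)\le4/\pi-1<2/7$.

For $0<\kappa<1$, we have
$$\int_0^1\sqrt{\frac{1-r}r}\,\frac{dr}{1-\kappa r}=\frac\pi{1+\sqrt{1-\kappa}}.\tag{16}$$
It follows that the normalized integrand has mean $1/(2+2\sqrt{1-\kappa})$. At $q=1$, substituting $s=br$ gives $\bar s=b/(2+2\sqrt p)$, so $\theta(1)=\sqrt p$.

For $q>b$, put $v_0=q/b-1$ and $s_1=1/(1+v_0)$. The density of $r=s/s_1$ is proportional to
$$\sqrt{\frac{1-r}r}\,(1-s_1r)^{-1/2}(1-br)^{-1/2}.$$
Its ratio to the integrand of (16), with $\kappa=(s_1+b)/2$, is increasing, because $z\mapsto z/(1-zr)$ is convex. Moreover $4(1-\kappa)\le3-2s_1\le(2-s_1)^2$. Therefore
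$$\bar s\ge\frac{s_1}{4-s_1}=\frac1{3+4v_0}.\tag{17}$$

### 2. A comparison principle

We use the crossing criterion of Ref. [22]. Suppose $\tilde\Psi$ has the form (9) with a possibly signed density $\tilde\omega$, and has the same value and derivative as $\Psi$ at $1$. If $\{\omega_q>\tilde\omega\}$ is an interval, then $\Psi\le\tilde\Psi$.

Indeed, the two densities have the same mass and first moment, and the kernel in (9) is convex in $s$. Subtract from the kernel its secant through the endpoints of the interval. The result has the same sign as $\tilde\omega-\omega_q$.

### 3. The case $q\le b$

The ratio of $\omega_q$ to the arcsine density $1/(\pi\sqrt{s(1-s)})$ is $\sqrt{1-p/(1-qs)}$, which is concave. We may therefore compare with an affine function times the arcsine density. The affine functions $1$ and $1-s$ give the transforms $\sqrt x$ and $x/(1+\sqrt x)$. Hence
$$\Psi(z^2)\le\Psi(1)\,z\Big[1+2\theta\,\frac{z-1}{z+1}\Big].$$
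Put $x=z/u$ and $y=zu$. To prove (11), it suffices to show that
$$1+2\theta\,\frac{z-1}{z+1}\le\frac{1+\theta}{2u}+\frac{1-3\theta}2u+\theta zu^2$$
for $0\le\theta\le2/7$. Both sides are affine in $\theta$, and the case $\theta=0$ is immediate. At $\theta=2/7$ the inequality reads
$$\frac9u+u+4zu^2+\frac{16}{z+1}\ge22.$$
For $u\ge2$, the first two terms sum to at least $6$ and the last two to at least $16$. For $u\le2$, the arithmetic–geometric mean inequality bounds the left side below by
$$\frac9u+17u-4u^2=22+\frac{(1-u)^2(9-4u)}u\ge22.$$
This proves (11). Setting $x=y$ gives (12).

### 4. The case $q>b$

We use the representation (15). For $0<\nu<1$ and $k\ge0$, the weight $\sin(\pi\nu)(v-k)_+^\nu$ in place of $\chi$ produces the function $(x+k)^\nu-k^\nu$. For $v>v_0$,
$$\frac{v\chi'(v)}{\chi(v)}=\frac12\Big(1+\frac{v_0}{v-v_0}+\frac{1-q}{v+1-q}\Big).\tag{18}$$
This is decreasing, so $\chi(v)/v^\nu$ is unimodal. The comparison principle gives
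$$\Psi(x)\le\Psi(1)\,x^{(1+\theta)/2}.$$
The weighted arithmetic–geometric mean inequality now proves (12), and also (11) when $\theta\le1/3$.

Suppose $\theta>1/3$, that is, $\bar s<1/3$. We compare with a positive multiple $\tilde\Psi$ of $(x+k)^{2/3}-k^{2/3}$. With $\sigma^3=k/(1+k)$, the mean of its density is
$$\bar s_k=1-\frac{\tilde\Psi'(1)}{\tilde\Psi(1)}=\frac{(1-\sigma)(1+2\sigma)}{3(1+\sigma)}\le\frac{3(1-\sigma^3)}{9+7\sigma^3}=\frac3{9+16k}.$$
The inequality reduces to $14\sigma^4\le18\sigma^2+2\sigma^3$. We have $\bar s_0=1/3>\bar s$, and (17) gives $\bar s_{3v_0/4}\le\bar s$. So we can match the value and derivative of $\Psi$ at $1$ with some $0<k\le3v_0/4$.

For such $k$, the right side of (18) minus $2v/(3(v-k))$ is decreasing on $v>v_0$, because
$$\frac{2k}{3(v-k)^2}\le\frac{v_0}{2(v-v_0)^2}.$$
Hence $\chi(v)/(v-k)^{2/3}$ is unimodal there, and $\Psi\le\tilde\Psi$.

It remains to bound
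$$\Lambda(y)=\sup_{x\ge0}\big[\tilde\Psi(xy)-\Psi'(1)x\big].$$
Direct maximization shows that $\Lambda(y)=0$ for $y\le\sigma$. For $y\ge\sigma$, it is a positive multiple of $W(y/\sigma)$, where $W(z)=z^2-3+2/z$. For $z\ge1$,
$$W'^2-2WW''=\frac{12(z-1)^2(z^2-1)}{z^4}\ge0.$$
So $\sqrt\Lambda$ is concave on $[\sigma,\infty)$. It follows that $\Lambda$ is bounded on all of $[0,\infty)$ by the square of the tangent to $\sqrt\Lambda$ at $1$.

At $y=1$ the maximizer is $x=1$, so $\Lambda(1)=\Psi(1)(1-\theta)/2$ and $\Lambda'(1)=\Psi(1)(1+\theta)/2$. The tangent vanishes at $1-2\Lambda(1)/\Lambda'(1)=y_*$. This proves the second case of (11). ∎
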